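\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\T}{\mathrm{\scriptscriptstyle T}}
\newcommand{\wt}{\widetilde}
\newcommand{\hth}{\widehat{\theta}_n}

\title{\bf On a short proof of the asymptotics of the logistic QMLE for general time series models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Qiao, Li and Tong (2025) showed that the logistic quasi-maximum likelihood estimator (LQMLE) of a general parametric time series model is strongly consistent and asymptotically normal. This article gives a short, self-contained proof of both statements. The main observation is that initial values change the logistic loss by a vanishing fraction of the loss itself, which removes the usual argument based on moments and decay rates. Identifiability follows from two tangent-line inequalities, and one matrix identity supplies the covariance formula, the moments it requires and the invertibility of the mean Hessian. Beyond elementary probability, only the ergodic theorem and the central limit theorem for stationary martingale differences are quoted. The proof uses weaker assumptions than the original theorems. In particular, the innovation need not be symmetric.
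\end{abstract}

\section{Introduction}\label{sec.intro}

Many time series models describe each observation through a location and a scale that depend on the past. The ARMA, GARCH, ARMA-GARCH and double autoregressive (DAR) models are all of the form
\begin{equation}\label{eq.model}
y_t=g(Y_{t-1},\theta_0)+\sigma(Y_{t-1},\theta_0)\eta_t,\qquad t\in\mathbb Z.
\end{equation}
Here $Y_{t-1}=(y_{t-1},y_{t-2},\dots)$, the functions $g$ and $\sigma>0$ are known and measurable, and $\theta_0\in\Theta\subset\R^d$ is unknown. The $\eta_t$ are i.i.d., and $\eta_t$ is independent of $Y_{t-1}$. Models with finitely many lags are included.

Quasi-likelihood theory for such models is well developed. For the Gaussian criterion, see \cite{FZ04}, \cite{SM06}, \cite{BW09} and \cite{LM10}. For other criteria, see \cite{NS97}, \cite{BH04} and \cite{FZ15}. The proofs in this literature largely share one plan, which is still in use \citep[e.g.,][]{FHM26}. One first shows that the \emph{difference} between the computable criterion and its stationary version vanishes uniformly, by playing a decay rate against a moment bound. One then identifies the optimum of the limit, applies a compactness argument and expands the score. For model \eqref{eq.model} with the Laplace criterion, which grows linearly as the logistic one does, \cite{BBD17} simplified the consistency proof. They still need a first moment of $y_t$ and a polynomial decay rate.

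\cite{Woo20} introduced the logistic criterion for regression, and \cite{WQLT} carried it over to model \eqref{eq.model}. Let $F(x)=1/(1+e^{-x})$, $f=F'$ and $h(x)=x\{2F(x)-1\}$. For symmetric innovations normalized by $\E h(\eta_t)=1$, their main result is that the LQMLE is strongly consistent (their Theorem~1) and asymptotically normal (their Theorem~2). We prove both theorems in full, with three simplifications.

\textit{First}, we compare the two criteria through their \emph{ratio}. The unbounded factor in the initial-value error is the standardized residual, and the logistic loss already dominates it. The comparison is therefore deterministic and needs neither a rate nor a moment. We have not met this step in earlier work.

\textit{Second}, we obtain identifiability by adding two tangent-line inequalities. Location and scale are handled together, and no expectation is differentiated. The convexity behind this step is classical \citep{Bur81,Pra81}.

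\textit{Third}, we never expand the Hessian. We write the score as a predictable matrix times a function of the residual, as is customary in adaptive estimation \citep{DKW97}. The conditional mean of the Hessian is then a quadratic form in that matrix, and everything needed about the limiting covariance can be read from it.

The compactness argument and the linearization of the score are kept from the classical plan. One short lemma serves both. Its idea is due to \cite{Wal49} and \cite{Pfa69}, and its form is that of \cite{Hes96} and \cite{CHS03}. We include its proof.

Section~\ref{sec.theory} states the results and shows that they contain those of \cite{WQLT}. Section~\ref{sec.app} treats the DAR model, and Section~\ref{sec.disc} closes with a discussion. The complete proofs follow in the supplementary material at the end of this article.

\medskip\noindent
{\bf Notations}. We write $\|\cdot\|$ for the Euclidean or spectral norm, $x\wedge y=\min(x,y)$, $x\vee y=\max(x,y)$ and $x^-=(-x)\vee0$. The symbol $\E_\eta$ denotes integration over $\eta_t$ with $Y_{t-1}$ held fixed. By independence and Fubini's theorem, $\E Z=\E(\E_\eta Z)$ for every nonnegative or integrable function $Z$ of $(\eta_t,Y_{t-1})$. The labels W1--W15 refer to Assumptions 1--15 of \cite{WQLT}.

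\section{Methodology}\label{sec.theory}

\subsection{Logistic QMLE with Asymptotics}

The logistic loss is $\rho(x)=-\log f(x)=|x|+2\log(1+e^{-|x|})$. It satisfies $\rho'=2F-1$, $h(x)=x\rho'(x)$ and
\begin{equation}\label{eq.rho}
\rho''=2f>0,\qquad |\rho'|\le1,\qquad 1\vee|x|\le\rho(x)\le h(x)+\log4 .
\end{equation}
Indeed, $\rho\ge\rho(0)=\log 4>1$, and $\rho(0)\ge\rho(x)-x\rho'(x)$ by convexity.

Put $g_t(\theta)=g(Y_{t-1},\theta)$, $\sigma_t(\theta)=\sigma(Y_{t-1},\theta)$ and
\[
u_t(\theta)=\frac{y_t-g_t(\theta)}{\sigma_t(\theta)},\qquad
\ell_t(\theta)=-\log\sigma_t(\theta)-\rho\{u_t(\theta)\},
\]
so that $u_t(\theta_0)=\eta_t$. Only $y_1,\dots,y_n$ are observed. Replacing $y_0,y_{-1},\dots$ by initial values gives the computable versions $\wt g_t,\wt\sigma_t,\wt u_t$ and $\wt\ell_t$. The LQMLE $\hth$ is any measurable maximizer of $\sum_{t=1}^n\wt\ell_t(\theta)$ over $\Theta$.

Consistency rests on five assumptions.

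\begin{assumption}\label{a.basic}
The process $\{y_t\}$ is strictly stationary and ergodic, $\Theta$ is compact, and $g$ and $\sigma$ are continuous in $\theta$.
\end{assumption}

\begin{assumption}\label{a.eta}
$\E h(\eta_t)=1$ and $\E\rho'(\eta_t)=0$.
\end{assumption}

\begin{assumption}\label{a.id}
For each $\theta\ne\theta_0$, the pairs $(g_t(\theta),\sigma_t(\theta))$ and $(g_t(\theta_0),\sigma_t(\theta_0))$ differ with positive probability.
\end{assumption}

\begin{assumption}\label{a.log}
$\E\log\{\sigma_t(\theta_0)/\underline\sigma_t\}<\infty$, where $\underline\sigma_t=\min_{\theta\in\Theta}\sigma_t(\theta)$.
\end{assumption}

\begin{assumption}\label{a.init}
As $t\to\infty$,
\[
\delta_t:=\sup_{\theta\in\Theta}
\frac{|\wt g_t(\theta)-g_t(\theta)|+|\wt\sigma_t(\theta)-\sigma_t(\theta)|}{\wt\sigma_t(\theta)\wedge\sigma_t(\theta)}\to0\quad\text{a.s.}
\]
\end{assumption}

\begin{remark}\label{rmk.one}
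These assumptions follow from W1--W8.
\begin{itemize}
\item W1, W3 and W5 together are Assumption~\ref{a.basic}, and W6 is Assumption~\ref{a.id}.
\item W2 requires a symmetric $\eta_t$ with $\E h(\eta_t)=1$. This gives Assumption~\ref{a.eta}, since $\rho'$ is odd and bounded. See \cite{NS97} for the role of symmetry in non-Gaussian quasi-likelihood.
\item W4 provides a constant $c>0$ with $\sigma_t(\theta)>c$ a.s.\ for each $\theta$. Applying it on a countable dense set gives $\underline\sigma_t\ge c$ a.s. W7 states that $\E\sup_\Theta|g_t|^\iota+\E\sigma_t^\iota(\theta_0)<\infty$ for some $\iota>0$. Its second term then gives Assumption~\ref{a.log}.
\item W8 bounds $\sup_\Theta(|\wt g_t-g_t|+|\wt\sigma_t^2-\sigma_t^2|)$ by $Cr^t$, with $C$ a finite random variable and $0<r<1$. Since $|\wt\sigma_t-\sigma_t|\le|\wt\sigma_t^2-\sigma_t^2|/c$, the numerator in $\delta_t$ tends to zero uniformly and the denominator eventually exceeds $c/2$. This gives Assumption~\ref{a.init}.
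\end{itemize}
\end{remark}

\begin{theorem}\label{thm.cons}
Under Assumptions \ref{a.basic}--\ref{a.init}, $\hth$ converges to $\theta_0$ almost surely.
\end{theorem}

For the limiting distribution, let $s_t=\partial\ell_t/\partial\theta$, $\wt s_t=\partial\wt\ell_t/\partial\theta$ and $H_t=-\partial s_t/\partial\theta^\T$. With $\dot g_t=\partial g_t/\partial\theta$ and $\dot\sigma_t^2=\partial\sigma_t^2/\partial\theta$, define
\[
J_t(\theta)=\left(\frac{\dot\sigma_t^2(\theta)}{2\sigma_t^2(\theta)},\ \frac{\dot g_t(\theta)}{\sigma_t(\theta)}\right)\in\R^{d\times2},
\qquad
\xi(x)=\begin{pmatrix}h(x)-1\\ \rho'(x)\end{pmatrix}.
\]
Assumption~\ref{a.eta} says exactly that $\E\xi(\eta_t)=0$. We add three assumptions.

\begin{assumption}\label{a.smooth}
There is a closed ball $\Ball\subset\Theta$, with center $\theta_0$ and positive radius, on which $g$ and $\sigma$ are twice continuously differentiable in $\theta$, and
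\[
\E\sup_{\Ball}\|H_t\|<\infty,\qquad n^{-1/2}\sum_{t=1}^n\sup_{\Ball}\|\wt s_t-s_t\|\to_p0 .
\]
\end{assumption}

\begin{assumption}\label{a.var}
$\E\eta_t^2<\infty$.
\end{assumption}

\begin{assumption}\label{a.rank}
If $x\in\R^d$ and $x^\T J_t(\theta_0)=0$ a.s., then $x=0$.
\end{assumption}

\begin{remark}\label{rmk.two}
These assumptions follow from W9--W15.
\begin{itemize}
\item W9 makes $\theta_0$ interior, W11 is the smoothness condition, W14 is the bound on $H_t$ over some ball, and W15 bounds $\sup_\Theta(\|\wt s_t-s_t\|+\|\wt H_t-H_t\|)$ by $Cr^t$, where $\wt H_t=-\partial\wt s_t/\partial\theta^\T$. Together they give Assumption~\ref{a.smooth}.
\item W10 is $0<\E\{h(\eta_t)-1\}^2<\infty$. It gives Assumption~\ref{a.var} by \eqref{eq.rho}.
\item W13 requires that one column of $J_t(\theta_0)$ alone have the property in Assumption~\ref{a.rank}.
\end{itemize}
We do not use W12, which amounts to $\E\|J_t(\theta_0)\|<\infty$. Remark~2.2 of \cite{WQLT} infers second moments of $J_t(\theta_0)$ from it. A first moment does not suffice for that, but their theorem stands as stated, because we derive the second moments from the integrability of $H_t(\theta_0)$.
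\end{remark}

\begin{theorem}\label{thm.clt}
Let Assumptions \ref{a.basic}--\ref{a.rank} hold, and put $J=J_t(\theta_0)$,
\[
\Gamma=\begin{pmatrix}1+2\E\{\eta_t^2f(\eta_t)\}&2\E\{\eta_tf(\eta_t)\}\\ 2\E\{\eta_tf(\eta_t)\}&2\E f(\eta_t)\end{pmatrix},
\qquad \Sigma=\E\{\xi(\eta_t)\xi(\eta_t)^\T\}.
\]
Then $\E\|J\|^2<\infty$,
\[
A_0:=\E H_t(\theta_0)=\E(J\Gamma J^\T),\qquad
B_0:=\E\{s_t(\theta_0)s_t(\theta_0)^\T\}=\E(J\Sigma J^\T),
\]
the matrix $A_0$ is positive definite, and
\[
\sqrt n(\hth-\theta_0)\to_d\mathcal N(0,\,A_0^{-1}B_0A_0^{-1}).
\]
\end{theorem}

Theorems 1 and 2 and Corollary 1 of \cite{WQLT} are the following special case.

\begin{corollary}\label{cor}
Under W1--W8, $\hth\to\theta_0$ a.s. Under W1--W15, the conclusion of Theorem~\ref{thm.clt} holds with
\begin{align*}
A_0&=\tfrac14\big[1+2\E\{\eta_t^2f(\eta_t)\}\big]\,\Omega_0+2\E\{f(\eta_t)\}\,\Pi_0,\\
B_0&=\tfrac14\E\{h(\eta_t)-1\}^2\,\Omega_0+\E\{2F(\eta_t)-1\}^2\,\Pi_0,
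\end{align*}
where $\Omega_0=\E\{\dot\sigma_t^2(\dot\sigma_t^2)^\T/\sigma_t^4\}$ and $\Pi_0=\E(\dot g_t\dot g_t^\T/\sigma_t^2)$ are evaluated at $\theta_0$. If also $g\equiv0$, the limiting covariance is $4\tau\Omega_0^{-1}$ with $\tau=\E\{h(\eta_t)-1\}^2/[1+2\E\{\eta_t^2f(\eta_t)\}]^2$.
\end{corollary}

\subsection{Comparison with Existing Proofs}

Table~\ref{tab} lists the work that is saved. The proofs of \cite{WQLT} are in a separate supplement that we have not seen. The middle column therefore describes the ingredients visible in their main text and the plan recalled in Section~\ref{sec.intro}.

\begin{table}[ht]
\caption{Ingredients of the existing approach and of the present proof.}\label{tab}
\centering\small
\begin{tabular}{p{0.22\textwidth}p{0.37\textwidth}p{0.30\textwidth}}
\toprule
Task & Existing approach & Present proof\\
\midrule
Initial values in the criterion & A moment bound (W7), a decay rate (W8) and a Borel--Cantelli or series argument & The deterministic inequality \eqref{eq.rel}\\[3pt]
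Identifiability & A separate lemma (their Lemma S.4), with symmetry assumed (W2) & The tangent inequality \eqref{eq.tangent}\\[3pt]
Mean Hessian & A five-term expansion (their equation (8)) & The identity \eqref{eq.key}\\[3pt]
Moments of the score & A further assumption (W12) & The same identity\\[3pt]
Initial values in the Hessian & A further approximation (W15) & Not needed\\
\bottomrule
\end{tabular}
\end{table}

\section{Application to the DAR Model}\label{sec.app}

The assumptions above are also quick to check. Take
\[
g_t(\theta)=\phi_0+\sum_{i=1}^p\phi_iy_{t-i},\qquad
\sigma_t^2(\theta)=\alpha_0+\sum_{j=1}^q\alpha_jy_{t-j}^2,\qquad p\le q,
\]
with $\Theta$ a compact subset of $\R^{p+1}\times(0,\infty)^{q+1}$. Read literally, W13 fails here: $\dot g_t$ vanishes in the $\alpha$-coordinates and $\dot\sigma_t^2$ vanishes in the $\phi$-coordinates. Assumption~\ref{a.rank} does cover this model.

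Suppose that $\{y_t\}$ is strictly stationary and ergodic, that Assumption~\ref{a.eta} holds, and that the support of $\eta_t$ has at least three points. Given the past, neither $y_t$ nor $y_t^2$ is then constant. Considering the most recent lag with a nonzero coefficient shows that $1,y_{t-1},\dots,y_{t-p}$ are linearly independent, and so are $1,y_{t-1}^2,\dots,y_{t-q}^2$. This gives Assumptions~\ref{a.id} and~\ref{a.rank}. The initial values play no role once $t>q$, so both conditions on them hold.

Let $w_t=(1+\sum_{j=1}^qy_{t-j}^2)^{1/2}$. The functions $g_t/w_t$ and $\sigma_t^2/w_t^2$ are linear in $\theta$ with coefficients in $[-1,1]$, and the second is bounded below on $\Theta$ by a positive constant. Hence Assumption~\ref{a.log} holds, $J_t$ and its first derivatives are bounded by a constant, and $\sup_\Theta|u_t|\le C(1+|\eta_t|)$ for a constant $C$. Formula \eqref{eq.hess} below then gives $\sup_\Theta\|H_t\|\le C'(1+|\eta_t|)$, which is integrable.

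The LQMLE is therefore strongly consistent. It is asymptotically normal if, in addition, $\theta_0$ is interior and $\E\eta_t^2<\infty$. No moment of $y_t$ has been used.

\section{Conclusion and Discussion}\label{sec.disc}

The asymptotic theory of the LQMLE comes down to the properties \eqref{eq.rho} of its loss. Bounded slope and linear growth make the initial values harmless. Strict convexity gives identifiability, and it also gives the positive definiteness of $\Gamma$, which controls both the moments of the score and the rank of $A_0$. Symmetry of the innovation serves only to center $\rho'(\eta_t)$ and to make $\Gamma$ and $\Sigma$ diagonal. We have not revisited the covariance estimators and tests that \cite{WQLT} build on their main result.

\section*{Supplementary Materials}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S.\arabic{subsection}}
\setcounter{equation}{0}
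\renewcommand{\theequation}{S.\arabic{equation}}

Let $Z_t=Z(Y_t)$ with $Z$ real and measurable. Under Assumption~\ref{a.basic}, $\{Z_t\}$ is stationary and ergodic. We quote two classical facts about it.
\begin{itemize}
\item \emph{Birkhoff's ergodic theorem.} If $\E Z_1^-<\infty$, then $n^{-1}\sum_{t=1}^nZ_t\to\E Z_1\in(-\infty,\infty]$ a.s. The infinite case follows from the integrable one by truncation.
\item \emph{The martingale central limit theorem} \citep{Bil61}. If $\E Z_1^2<\infty$ and $\E(Z_t\mid Y_{t-1})=0$, then $n^{-1/2}\sum_{t=1}^nZ_t\to_d\mathcal N(0,\E Z_1^2)$. The Cram\'er--Wold device extends this to vectors.
\end{itemize}

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Theorem~\ref{thm.cons}]
Put $q_t=-\ell_t-\log\underline\sigma_t$ and $\wt q_t=-\wt\ell_t-\log\underline\sigma_t$. Let $Q_n$ and $\wt Q_n$ be their averages over $t=1,\dots,n$. Since $\underline\sigma_t$ is free of $\theta$, the LQMLE minimizes $\wt Q_n$. By \eqref{eq.rho},
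\begin{equation}\label{eq.lower}
q_t=\log(\sigma_t/\underline\sigma_t)+\rho(u_t)\ge1\vee|u_t|.
\end{equation}
So $Q(\theta)=\E q_t(\theta)$ is defined in $[1,\infty]$. By \eqref{eq.rho} and Assumption~\ref{a.eta}, $\E|\eta_t|\le\E\rho(\eta_t)\le1+\log4$. With Assumption~\ref{a.log}, this gives $Q(\theta_0)<\infty$.

\smallskip
\emph{Step 1: initial values.} Everywhere on $\Theta$,
\[
|\log\wt\sigma_t-\log\sigma_t|\le\delta_t,\qquad
|\wt u_t-u_t|=\frac{|g_t-\wt g_t+u_t(\sigma_t-\wt\sigma_t)|}{\wt\sigma_t}\le\delta_t(1\vee|u_t|).
\]
Since $|\rho'|\le1$, \eqref{eq.lower} yields
\begin{equation}\label{eq.rel}
|\wt q_t-q_t|\le2\delta_tq_t .
\end{equation}
As $Q_n\ge1$, it follows for $n\ge m$ that
\[
\varepsilon_n:=\sup_\Theta\frac{|\wt Q_n-Q_n|}{Q_n}
\le\frac1n\sum_{t=1}^m\max_\Theta|\wt q_t-q_t|+2\sup_{t>m}\delta_t .
\]
The maxima are finite by continuity. Letting $n\to\infty$ and then $m\to\infty$ shows that $\varepsilon_n\to0$ a.s. Moreover,
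\[
(1-\varepsilon_n)Q_n(\hth)\le\wt Q_n(\hth)\le\wt Q_n(\theta_0)\le(1+\varepsilon_n)Q_n(\theta_0).
\]
By the ergodic theorem, $\limsup_nQ_n(\hth)\le Q(\theta_0)$ a.s.

\smallskip
\emph{Step 2: identifiability.} Fix $\theta\ne\theta_0$. Then $u_t(\theta)=a\eta_t+b$, where $a=\sigma_t(\theta_0)/\sigma_t(\theta)$ and $b=\{g_t(\theta_0)-g_t(\theta)\}/\sigma_t(\theta)$ depend on $Y_{t-1}$ only. Bound $\rho$ below by its tangent at $\eta_t$, and $-\log$ by its tangent at $1$:
\begin{equation}\label{eq.tangent}
\begin{aligned}
q_t(\theta)-q_t(\theta_0)&=\rho(a\eta_t+b)-\rho(\eta_t)-\log a\\
&\ge(a-1)\{h(\eta_t)-1\}+b\rho'(\eta_t).
\end{aligned}
\end{equation}
Both functions are strictly convex, so the inequality is strict unless $(a,b)=(1,0)$. For fixed $Y_{t-1}$, all terms are integrable in $\eta_t$, and the last line has mean zero by Assumption~\ref{a.eta}. Thus $\E_\eta q_t(\theta)\ge\E_\eta q_t(\theta_0)$, and by Assumption~\ref{a.id} this is strict with positive probability. Since $Q(\theta_0)<\infty$, taking expectations gives $Q(\theta)>Q(\theta_0)$.

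\smallskip
\emph{Step 3: limit points.} Apply Lemma~\ref{lem} to $q_t$ on $\Theta$. With Step~1, it shows that almost surely every limit point $\theta^*$ of $\{\hth\}$ satisfies
\[
Q(\theta^*)\le\limsup_nQ_n(\hth)\le Q(\theta_0).
\]
By Step~2, $\theta^*=\theta_0$. Since $\Theta$ is compact, $\hth\to\theta_0$ a.s.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.clt}]
\emph{Step 1: the matrices.} Let $J_{t1}$ and $J_{t2}$ be the columns of $J_t$. We have $\partial\log\sigma_t/\partial\theta=J_{t1}$ and $\partial u_t/\partial\theta=-J_t(u_t,1)^\T$. The chain rule gives $s_t=J_t\xi(u_t)$ and
\begin{equation}\label{eq.hess}
H_t=J_t\,\xi'(u_t)(u_t,1)\,J_t^\T-\sum_{i=1}^2\xi_i(u_t)\frac{\partial J_{ti}}{\partial\theta^\T}.
\end{equation}
Here $\xi'(x)=2f(x)(x,1)^\T+(\rho'(x),0)^\T$ is bounded, and Assumption~\ref{a.eta} gives $\E\xi(\eta_t)=0$ and $\E\{\xi'(\eta_t)(\eta_t,1)\}=\Gamma$. At $\theta_0$ we have $u_t=\eta_t$, while $J_t$ and its derivatives depend on $Y_{t-1}$ only. Therefore
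\begin{equation}\label{eq.key}
\E_\eta H_t(\theta_0)=J\Gamma J^\T .
\end{equation}
Since $H_t(\theta_0)$ is integrable, so is $J\Gamma J^\T$, and its mean is $A_0$. For $z\in\R^2\setminus\{0\}$,
\[
z^\T\Gamma z=z_1^2+2\E\{f(\eta_t)(z_1\eta_t+z_2)^2\}>0,
\]
so the smallest eigenvalue $\lambda$ of $\Gamma$ is positive. Hence, for all $x\in\R^d$,
\[
\lambda\,\E\|J^\T x\|^2\le x^\T A_0x<\infty .
\]
This proves that $\E\|J\|^2<\infty$ and, by Assumption~\ref{a.rank}, that $A_0$ is positive definite.

By Assumption~\ref{a.var}, $\xi(\eta_t)$ is square integrable. It is also centered and independent of $Y_{t-1}$. So $s_t(\theta_0)=J\xi(\eta_t)$ is a square integrable martingale difference with covariance $B_0=\E(J\Sigma J^\T)$, and
\begin{equation}\label{eq.clt}
n^{-1/2}\sum_{t=1}^ns_t(\theta_0)\to_d\mathcal N(0,B_0).
\end{equation}

\smallskip
\emph{Step 2: linearization.} By Theorem~\ref{thm.cons}, almost surely $\hth$ is interior to $\Ball$ for all large $n$, and then $\sum_{t=1}^n\wt s_t(\hth)=0$. As in \cite{SM06}, we expand only the stationary score. Put
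\[
A_n=\int_0^1\frac1n\sum_{t=1}^nH_t\{\theta_0+v(\hth-\theta_0)\}\,dv
\]
when $\hth\in\Ball$, and $A_n=A_0$ otherwise. Almost surely for all large $n$,
\begin{align*}
A_n\sqrt n(\hth-\theta_0)&=n^{-1/2}\sum_{t=1}^n\{s_t(\theta_0)-s_t(\hth)\}\\
&=n^{-1/2}\sum_{t=1}^ns_t(\theta_0)+n^{-1/2}\sum_{t=1}^n\{\wt s_t(\hth)-s_t(\hth)\}.
\end{align*}
The last term is $o_p(1)$ by Assumption~\ref{a.smooth}. By the mean value theorem, each entry of $A_n$ equals that entry of $n^{-1}\sum_{t=1}^nH_t$ at some point between $\theta_0$ and $\hth$. Lemma~\ref{lem}, applied on $\Ball$ to the entries of $H_t$ and of $-H_t$, therefore gives $A_n\to A_0$ a.s. The theorem follows from \eqref{eq.clt} and Slutsky's lemma.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
By Remarks~\ref{rmk.one} and~\ref{rmk.two}, Theorems~\ref{thm.cons} and~\ref{thm.clt} apply. The functions $xf(x)$ and $\{h(x)-1\}\rho'(x)$ are odd, so symmetry makes $\Gamma$ and $\Sigma$ diagonal. Thus $A_0=\Gamma_{11}\Omega_0/4+\Gamma_{22}\Pi_0$ and $B_0=\Sigma_{11}\Omega_0/4+\Sigma_{22}\Pi_0$. If $g\equiv0$, then $\Pi_0=0$ and $A_0^{-1}B_0A_0^{-1}=4\Sigma_{11}\Gamma_{11}^{-2}\Omega_0^{-1}$.
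\end{proof}

\subsection{A Technical Lemma}

\begin{lemma}\label{lem}
Let $\{y_t\}$ be strictly stationary and ergodic, and let $K\subset\R^d$ be compact. Let $X_t(\theta)=X(Y_t,\theta)$ be real, measurable in $Y_t$ and continuous in $\theta\in K$, with $\E\sup_KX_1^-<\infty$. Then, outside a single null set,
\[
\liminf_{k\to\infty}\frac1{n_k}\sum_{t=1}^{n_k}X_t(\theta_k)\ge\E X_1(\theta)
\]
for every $\theta\in K$, every sequence $\theta_k\to\theta$ in $K$ and every sequence of integers $n_k\to\infty$.
\end{lemma}

\begin{proof}
Fix a countable base of nonempty relatively open subsets $U$ of $K$. Each $\inf_UX_t$ is measurable, being an infimum over a countable dense subset of $U$. By the ergodic theorem, outside one null set, $n^{-1}\sum_{t=1}^n\inf_UX_t\to\E\inf_UX_1$ for all $U$ in the base. If $\theta\in U$, then $\theta_k\in U$ for large $k$, so the lower limit in the statement is at least $\E\inf_UX_1$. Now let $U$ run through base sets containing $\theta$ whose diameters tend to zero. Then $\inf_UX_1\to X_1(\theta)$ by continuity. Fatou's lemma, with the integrable lower bound $-\sup_KX_1^-$, completes the proof.
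\end{proof}

\end{document}
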